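\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A short proof of uniform asymptotic normality for incremental propensity score effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence bands for incremental effect curves rest on a theorem of Kennedy (2019), which gives a Gaussian process limit for a cross-fitted estimator. The original proof combines two long remainder expansions with bracketing entropy bounds. We give a short, self-contained proof that uses neither. First, two conditional mean identities give an exact formula for the bias at any number of timepoints; this formula also yields the efficient influence function. Second, the variance bound for a sum of independent terms, applied twice, gives both the finite-dimensional limits and tightness. The rate conditions are unchanged, and neither positivity nor a bounded outcome is needed. Like the original proof, ours uses Lipschitz dependence of the fitted influence function on the increment parameter. The original treats this property as automatic. We show when it is, and give an example in which the theorem fails without it.
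\end{abstract}

\section{Introduction}
\label{sec:intro}

An incremental intervention multiplies every subject's odds of treatment, at every timepoint, by a factor $\delta$. Kennedy (2019) introduced these interventions and showed that the resulting mean outcome curve $\psi(\delta)$ can be estimated at rate $\sqrt n$ with no positivity assumption. The main large-sample result of that paper, its Theorem 3, states that a standardized cross-fitted estimator converges to a Gaussian process uniformly in $\delta$.

However, the proof is long. It splits the influence function into a part for a known intervention and a correction for estimating the intervention (Lemmas 2--4 there). It expands the bias of each part as a double sum over time (Lemmas 5--6), and then cancels the first-order terms that remain. Uniformity in $\delta$ comes from a bracketing central limit theorem, a bracketing maximal inequality, and an entropy bound. The extension to dropout by Kim, Kennedy and Naimi (2021) also goes through remainder lemmas for general stochastic interventions.

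Several other works bear on a simpler treatment. The closest is by Kallus and Uehara (2020). For general tilting policies they write the influence function in terms of cumulative weights and value functions, which is the form \eqref{eq:phi} we start from. They prove asymptotic normality for one fixed policy, with bounded rewards and $n^{-1/4}$ rates for every nuisance. For a single timepoint, see also D\'iaz and Hejazi (2020) and Schindl, Shen and Kennedy (2024). Exact product formulas for the bias are known as the mixed bias property (Rotnitzky, Smucler and Robins, 2021). Chernozhukov et al.\ (2022) give one for nested regressions linked by known linear maps, and our Theorem~\ref{thm:bias} has the same shape as theirs, although here the maps depend on the unknown propensity scores.

In this paper we prove Kennedy's theorem from two observations.
\begin{enumerate}
\item The ratio of a fitted incremental weight to the true one does not depend on the current treatment. So the true residuals have mean zero even under the fitted weights, and the exact bias follows in a few lines. No separate correction for estimating the intervention arises.
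\item The parameter $\delta$ is a scalar. So a variance bound on difference quotients makes the whole estimated process tight, and the oracle process and its remainder need no separate uniform analyses.
\end{enumerate}
The second device is classical: it is an elementary case of Kolmogorov's moment criterion, or of the Sobolev embedding. Luedtke and Chung (2023) likewise use conditional second moments for cross-fitted Hilbert-valued estimators. Beyond basic measure theory, our proof uses only the multivariate central limit theorem, Slutsky's lemma, and the standard criterion for weak convergence of random continuous functions.

One point about the statement needs care. Kennedy's discussion and proof both take the influence function, including the fitted one, to be Lipschitz in $\delta$ by construction, so this is not among the numbered conditions of his theorem. The derivatives computed there hold the regression functions fixed, whereas his algorithm refits them at each $\delta$. We therefore state the Lipschitz property explicitly. Proposition~\ref{prop:counter} shows that the numbered conditions alone do not imply uniform convergence, so no proof can do without some restriction of this kind. They do imply convergence of the finite-dimensional distributions, which we also prove.

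\section{Notation \& Setup}
\label{sec:setup}

The data are $n$ independent copies of $\bZ=(\bX_1,A_1,\dots,\bX_T,A_T,Y)\sim\Pb$, where $T$ is fixed, $A_t\in\{0,1\}$, and $\E(Y^2)<\infty$. The history $\bH_t$ consists of all variables preceding $A_t$. The propensity score $\pi_t=\Pb(A_t=1\mid\bH_t)$ may equal zero or one. For $\delta\in\cD=[\delta_\ell,\delta_u]\subset(0,\infty)$ put
$$ D_t=\delta\pi_t+1-\pi_t, \qquad q_t=\delta\pi_t/D_t , $$
so that $q_t$ is the probability of treatment under the intervention. Starting from $R_{T+1}=Y$, define backwards in time
\begin{equation}
m_t(\bH_t,A_t)=\E(R_{t+1}\mid\bH_t,A_t), \qquad R_t=q_t\,m_t(\bH_t,1)+(1-q_t)\,m_t(\bH_t,0).
\label{eq:rec}
\end{equation}
A treatment with conditional probability zero gets weight zero in $R_t$, so the value assigned to $m_t$ there is immaterial. The target is
$$ \psi(\delta)=\E(R_1). $$
Unrolling \eqref{eq:rec} gives the g-formula of Robins (1986) for the intervention $q_t$, which is the functional Kennedy estimates. Its causal interpretation plays no role below.

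We write $\Pb f=\int f\,d\Pb$ and $\|f\|^2=\Pb f^2$, holding any fitted functions fixed. In particular, $\|\hat m_t-m_t\|$ involves only the observed treatment $A_t$. Dependence on $\delta$ is shown only when needed. Constants hidden in $\lesssim$ depend only on $T$, $\cD$, and the bound $C$ in Theorem~\ref{thm:clt}.

\section{Incremental Intervention Theory}
\label{sec:theory}

In this section $\delta$ is fixed. We put the influence function in a convenient form, state its exact bias, and deduce that it is efficient. The theorems and the corollary are proved in the Appendix.

\subsection{Weights}

Define
$$ W_t=\delta^{A_t}/D_t, \qquad L_t=W_1\cdots W_t, \qquad L_0=1 . $$
Since $\delta\pi_t/D_t=q_t$ and $(1-\pi_t)/D_t=1-q_t$, every function $g$ satisfies
\begin{equation}
\E\{W_t\,g(\bH_t,A_t)\mid\bH_t\}=q_t\,g(\bH_t,1)+(1-q_t)\,g(\bH_t,0).
\label{eq:tilt}
\end{equation}
Taking $g=1$ and $g=m_t$ gives the two identities behind the bias formula:
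\begin{equation}
\E(W_t\mid\bH_t)=1, \qquad \E\{W_t(R_{t+1}-R_t)\mid\bH_t\}=0 .
\label{eq:two}
\end{equation}

Kennedy's uncentered influence function is $\varphi=L_TY+\sum_{t}L_tV_tR_t$, where
$$ V_t=\frac{1-\delta}{\delta}\,\{A_t(1-\pi_t)-(1-A_t)\delta\pi_t\}. $$
Checking the cases $A_t=0$ and $A_t=1$ shows that $V_t=1/W_t-1$. Hence $L_tV_t=L_{t-1}-L_t$, and
\begin{equation}
\varphi=R_1+\sum_{t=1}^T L_t(R_{t+1}-R_t).
\label{eq:phi}
\end{equation}
This rearrangement is algebraic, so it also holds with fitted functions in place of $\pi_t$ and $m_t$.

Given any functions $\hat\pi_t(\bH_t)\in[0,1]$, define $\hat D_t,\hat q_t,\hat W_t,\hat L_t$ by substituting $\hat\pi_t$ for $\pi_t$. All denominators are at least $\min(1,\delta_\ell)$. For each treatment sequence, $q_t$, $W_t$ and $L_t$ are therefore smooth functions of $(\delta,\pi_1,\dots,\pi_t)$ on the compact box $\cD\times[0,1]^t$. So they are bounded and Lipschitz there, and in particular
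\begin{equation}
W_t\lesssim1, \qquad |\hat q_t-q_t|\lesssim|\hat\pi_t-\pi_t|, \qquad |\hat L_t-L_t|\lesssim\sum_{s\le t}|\hat\pi_s-\pi_s| .
\label{eq:bounds}
\end{equation}
By \eqref{eq:two}, $R_t=\E(W_tR_{t+1}\mid\bH_t)$, so every $R_t$ is square-integrable.

\subsection{Exact Bias}

\begin{theorem}
\label{thm:bias}
For $t\le T$, let $\hat\pi_t\in[0,1]$ and $\hat R_t\in L_2(\Pb)$ be arbitrary functions of $\bH_t$, and let $\hat R_{T+1}=Y$. Put $\hat\varphi=\hat R_1+\sum_{t=1}^T\hat L_t(\hat R_{t+1}-\hat R_t)$ and $e_t=\hat R_t-R_t$. Then
$$ \Pb\hat\varphi-\psi=\sum_{t=1}^T\Pb\big\{(\hat L_t-L_t)(e_{t+1}-e_t)\big\}. $$
In particular, $\Pb\varphi=\psi$.
\end{theorem}

Each term is already a product of two errors. The simplification comes from measuring the regression error through $R_t$ rather than $m_t$, since $e_t$ absorbs the error in the intervention distribution $\hat q_t$.

\subsection{Efficiency Theory}

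The same identity recovers Theorem 2 of Kennedy (2019). This consequence is not needed for weak convergence.

\begin{corollary}
\label{cor:eif}
In the nonparametric model, $\varphi-\psi$ is the efficient influence function of $\psi$.
\end{corollary}

\section{Estimation \& Inference}
\label{sec:estimation}

We now recall the cross-fitted estimator and state the main theorem.

\subsection{The Estimator}

Split the sample into a fixed number $K$ of folds, using labels $S_1,\dots,S_n$ independent of the data. For each $k$, use the observations outside fold $k$ to fit $\hat\pi_t\in[0,1]$ and, for each $\delta$, the regressions $\hat m_{t,\delta}$. Set
$$ \hat R_t=\hat q_t\,\hat m_t(\bH_t,1)+(1-\hat q_t)\,\hat m_t(\bH_t,0), $$
and let $\hat\varphi_k(\bz;\delta)$ be the resulting function $\hat\varphi$ from Theorem~\ref{thm:bias}. The estimators of $\psi(\delta)$ and $\sigma^2(\delta)=\operatorname{var}\{\varphi(\bZ;\delta)\}$ are
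$$ \hat\psi(\delta)=\frac1n\sum_{i=1}^n\hat\varphi_{S_i}(\bZ_i;\delta), \qquad \hat\sigma^2(\delta)=\frac1n\sum_{i=1}^n\{\hat\varphi_{S_i}(\bZ_i;\delta)-\hat\psi(\delta)\}^2 . $$
We take $\sigma(\delta)>0$ on $\cD$, so that standardizing makes sense. Conditions on fitted functions are understood to hold for every fold.

We call the fitted influence function \emph{Lipschitz in $\delta$} if, for $\Pb$-almost every $\bz$ and all $\delta,\delta'\in\cD$,
\begin{equation}
|\hat\varphi_k(\bz;\delta)-\hat\varphi_k(\bz;\delta')|\le B_k(\bz)\,|\delta-\delta'|, \qquad \|B_k\|=O_\Pb(1),
\tag{L}\label{eq:lip}
\end{equation}
where $B_k\in L_2(\Pb)$ may depend on the training data. This is the property that Kennedy's proof invokes to bound bracketing numbers.

\subsection{Weak Convergence}

Conditions 1--4 below are those of Kennedy's Theorem 3.

\begin{theorem}
\label{thm:clt}
Suppose that:
\begin{enumerate}
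\item $\cD=[\delta_\ell,\delta_u]$ with $0<\delta_\ell\le\delta_u<\infty$.
\item For some constant $C$, almost surely $|m_{t,\delta}(\bH_t,a)|\le C$ and $|\hat m_{t,\delta}(\bH_t,a)|\le C$ for all $t$, $\delta$ and $a$.
\item $\sup_\delta|\hat\sigma(\delta)/\sigma(\delta)-1|=o_\Pb(1)$ and $\big\|\sup_\delta|\hat\varphi_k(\cdot\,;\delta)-\varphi(\cdot\,;\delta)|\,\big\|=o_\Pb(1)$.
\item $\big(\sup_\delta\|\hat m_{t,\delta}-m_{t,\delta}\|+\|\hat\pi_t-\pi_t\|\big)\,\|\hat\pi_s-\pi_s\|=o_\Pb(n^{-1/2})$ whenever $s\le t\le T$.
\end{enumerate}
Let $\Gb$ be the centered Gaussian process with $\E\{\Gb(\delta)\Gb(\delta')\}=\operatorname{corr}\{\varphi(\bZ;\delta),\varphi(\bZ;\delta')\}$. Then
$$ \frac{\sqrt n\,\{\hat\psi(\delta)-\psi(\delta)\}}{\hat\sigma(\delta)}\rightsquigarrow\Gb(\delta) $$
in the sense of finite-dimensional distributions. When the fitted influence function is Lipschitz in $\delta$, the convergence holds in $\ell^\infty(\cD)$.
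\end{theorem}

\begin{remark}
\label{rem:lip}
Suppose each $\hat m_{t,\delta}(\bh,a)$ is Lipschitz in $\delta$ with a common constant $\Lambda=O_\Pb(1)$. Under Conditions 1--2, $\hat\varphi_k$ is then a finite sum of products of bounded Lipschitz functions of $\delta$, with one term multiplied by $Y$. So \eqref{eq:lip} holds with $B_k\lesssim1+\Lambda+|Y|$. The case $\Lambda=0$ is the one covered by Kennedy's derivative calculation. It includes point exposures, where one regression of $Y$ on $(\bX_1,A_1)$ serves for every $\delta$.
\end{remark}

\begin{remark}
\label{rem:read}
Condition 2 bounds the regressions at both treatment values. Kennedy displays it at $(\bH_t,A_t)$, but his proof uses a bound on $|m_t(\bh_t,1)-m_t(\bh_t,0)|$, for fitted as well as true regressions. Section~\ref{sec:counter} shows that a bound at the observed treatment alone would not suffice. Our standing assumption $\E(Y^2)<\infty$ adds nothing to the original statement. It is equivalent to $\sigma(\delta)<\infty$, because $\varphi-L_TY$ is bounded and $L_T$ is bounded away from zero and infinity.
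\end{remark}

\section{Illustrations}

The examples in this section explain the role of \eqref{eq:lip} and Condition 2. The proof of Theorem~\ref{thm:clt} does not use them.

\subsection{Sequential Linear Smoothers}

Kennedy's algorithm obtains $\hat m_{t,\delta}$ by regressing $\hat R_{t+1}$ on $(\bH_t,A_t)$ in the training sample. Suppose the fits are bounded by $C$ everywhere and have the form
$$ \hat m_{t,\delta}(\bh,a)=\sum_i w_{ti}(\bh,a)\,\hat R_{t+1}(\bZ_i;\delta), \qquad \sum_i|w_{ti}(\bh,a)|\le c, $$
with $c$ fixed and weights that do not depend on $\delta$. Examples are nearest neighbors, kernel averages, and forests whose splits are shared across $\delta$. The Lipschitz constants $\Lambda_t$ of the fits satisfy $\Lambda_T=0$ and $\Lambda_t\lesssim c(1+\Lambda_{t+1})$. By Remark~\ref{rem:lip}, property \eqref{eq:lip} is then automatic, however irregular the weights are in $\bh$.

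\subsection{Counterexamples}
\label{sec:counter}

Sample splitting does not limit the richness of the family $\{\hat m_{t,\delta}:\delta\in\cD\}$. A standard shattering construction shows that this matters. Escanciano and Gazzei (2026) give a related example, in another setting, of consistency without equicontinuity.

\begin{proposition}
\label{prop:counter}
There are a distribution with $T=2$ and fits, continuous in $\delta$, that satisfy Conditions 1--4 and for which $\sup_\delta\sqrt n\,\{\hat\psi(\delta)-\psi(\delta)\}/\hat\sigma(\delta)\to\infty$ in probability.
\end{proposition}

For the claim in Remark~\ref{rem:read}, take $T=1$, $\cD=\{2\}$, $A_1\equiv0$, no covariates, and $Y$ a fair random sign, so that $\varphi=Y$ and $\psi=0$. Let $\hat\pi_1=n^{-1/2}$, and let $\hat m_1$ equal $0$ at $a=0$ and $n^{3/4}$ at $a=1$. Then
$$ \hat\varphi=\frac{Y}{1+n^{-1/2}}+\frac{2n^{-1/4}}{(1+n^{-1/2})^2}. $$
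Conditions 1, 3 and 4 hold, and $\hat m_1=m_1=0$ at the observed treatment. Yet the bias has order $n^{-1/4}$, so even pointwise convergence fails.

\section{Discussion}

The uniform limit theorem for incremental effects reduces to one bias identity and one variance bound. The identity uses the fact that the weight is a known function of treatment divided by a function of the history. The original remainder lemmas cover stochastic interventions without this structure, and we do not replace them in that generality. Our tightness argument, in turn, is tailored to a scalar $\delta$.

Theorem~\ref{thm:bias} also shows that the bias vanishes whenever every $\hat R_t$ is correct, whatever the fitted propensity scores. This is consistent with Kennedy's observation that his estimator is not doubly robust in $(\pi_t,m_t)$, because that estimator builds $\hat R_t$ from $\hat\pi_t$.

\section{References}

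\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Chernozhukov, V., Newey, W. K., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.
\item D\'iaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. \emph{Journal of the Royal Statistical Society, Series B} 82, 661--683.
\item Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.
\item Kallus, N. and Uehara, M. (2020). Efficient evaluation of natural stochastic policies in offline reinforcement learning. arXiv:2006.03886.
\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114, 645--656. Numbering follows arXiv:1704.00211.
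\item Kim, K., Kennedy, E. H. and Naimi, A. I. (2021). Incremental intervention effects in studies with dropout and many timepoints. \emph{Journal of Causal Inference} 9, 302--344. arXiv:1907.04004.
\item Luedtke, A. and Chung, I. (2023). One-step estimation of differentiable Hilbert-valued parameters. arXiv:2303.16711.
\item Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.
\item Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.
\end{list}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:bias}}

The fitted weight $\hat L_t=(\hat L_{t-1}D_t/\hat D_t)\,W_t$ is $W_t$ times a bounded function of $\bH_t$. So the second identity in \eqref{eq:two} gives $\Pb\{\hat L_t(R_{t+1}-R_t)\}=0$. Substituting $\hat R_t=R_t+e_t$ into $\hat\varphi$ therefore leaves
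$$ \Pb\hat\varphi-\psi=\Pb e_1+\sum_{t=1}^T\Pb\{\hat L_t(e_{t+1}-e_t)\}. $$
The first identity in \eqref{eq:two} gives $\Pb(L_te_t)=\Pb(L_{t-1}e_t)$. Since $L_0=1$ and $e_{T+1}=0$, telescoping yields
$$ 0=\Pb e_1+\sum_{t=1}^T\Pb\{L_t(e_{t+1}-e_t)\}. $$
Subtract the second display from the first. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

\paragraph{Bias.} Fix a fold $k$. By \eqref{eq:tilt} with $g=\hat m_t-m_t$,
$$ e_t=\E\{W_t(\hat m_t-m_t)(\bH_t,A_t)\mid\bH_t\}+(\hat q_t-q_t)\{\hat m_t(\bH_t,1)-\hat m_t(\bH_t,0)\}. $$
Jensen's inequality, \eqref{eq:bounds} and Condition 2 give $\|e_t\|\lesssim\|\hat m_t-m_t\|+\|\hat\pi_t-\pi_t\|$. By Theorem~\ref{thm:bias}, Cauchy--Schwarz, \eqref{eq:bounds} and Condition 4,
$$ \sup_\delta|\Pb\hat\varphi_k(\cdot\,;\delta)-\psi(\delta)|\lesssim\sum_{s\le t\le T}\|\hat\pi_s-\pi_s\|\,\sup_\delta\|e_t\|=o_\Pb(n^{-1/2}). $$
Write $\Gb_{n,k}f=n^{-1/2}\sum_{i:S_i=k}\{f(\bZ_i)-\Pb f\}$ and $U_n(\delta)=\sum_k\Gb_{n,k}\hat\varphi_k(\cdot\,;\delta)$. The difference $\sqrt n(\hat\psi-\psi)-U_n$ is $\sqrt n$ times a weighted average of the $K$ biases, so
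\begin{equation}
\sup_\delta\big|\sqrt n\{\hat\psi(\delta)-\psi(\delta)\}-U_n(\delta)\big|=o_\Pb(1).
\label{eq:reduce}
\end{equation}

\paragraph{Finite-dimensional limits.} Let $\cT_k$ be generated by the fold labels and everything used to fit $\hat\varphi_k$. Given $\cT_k$, the observations in fold $k$ are independent with law $\Pb$. Any $f\in L_2(\Pb)$ determined by $\cT_k$ thus satisfies
\begin{equation}
\E\{(\Gb_{n,k}f)^2\mid\cT_k\}\le\|f\|^2 .
\label{eq:var}
\end{equation}
By the conditional Markov inequality, a nonnegative variable is $o_\Pb(1)$ or $O_\Pb(1)$ whenever its conditional mean is. Apply \eqref{eq:var} to $f=\hat\varphi_k(\cdot\,;\delta)-\varphi(\cdot\,;\delta)$. By Condition 3, for each $\delta$,
$$ U_n(\delta)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(\bZ_i;\delta)-\psi(\delta)\}+o_\Pb(1). $$
By the central limit theorem, the finite-dimensional distributions of $U_n$ converge to those of $\sigma\Gb$. With \eqref{eq:reduce}, Condition 3 and Slutsky's lemma, this proves the first assertion.

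\paragraph{Tightness.} Assume \eqref{eq:lip}, and let $u(\delta)=\Gb_{n,k}\hat\varphi_k(\cdot\,;\delta)$, extended as a constant to the right of $\delta_u$. Its paths are Lipschitz, hence absolutely continuous. Apply \eqref{eq:var} to the difference quotients of $\hat\varphi_k$. By Fatou's lemma,
$$ \E\Big\{\int_\cD u'(\delta)^2\,d\delta\Bigm|\cT_k\Big\}\le\liminf_{j\to\infty}\int_\cD j^2\,\E\big[\{u(\delta+1/j)-u(\delta)\}^2\bigm|\cT_k\big]\,d\delta\le(\delta_u-\delta_\ell)\|B_k\|^2 . $$
Since $K$ is fixed, $J_n=\int_\cD U_n'(\delta)^2\,d\delta=O_\Pb(1)$. By Cauchy--Schwarz,
\begin{equation}
w_n(h):=\sup_{|\delta-\delta'|\le h}|U_n(\delta)-U_n(\delta')|\le\sqrt{hJ_n}.
\label{eq:modulus}
\end{equation}

We now use the standard criterion in $C(\cD)$ (Billingsley, 1999, Theorems 5.1, 7.1 and 7.3). It says that random continuous functions on a compact interval converge weakly in the uniform norm, to a process with continuous paths, provided their finite-dimensional distributions converge and their moduli of continuity satisfy $\lim_{h\downarrow0}\limsup_n\Pb\{w_n(h)>\epsilon\}=0$ for every $\epsilon>0$. By \eqref{eq:modulus}, $U_n\rightsquigarrow\sigma\Gb$ in $C(\cD)$, and hence in $\ell^\infty(\cD)$.

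A Gaussian process with continuous paths has a continuous variance function. So the positive function $\sigma$ is bounded away from zero on $\cD$, and $U_n/\sigma\rightsquigarrow\Gb$. Now \eqref{eq:reduce}, Condition 3 and Slutsky's lemma give the second assertion. \qed

\subsection{Proof of Corollary \ref{cor:eif}}

Let $d\Pb_\epsilon=(1+\epsilon b)\,d\Pb$, with $b$ bounded and $\Pb b=0$. A subscript $\epsilon$ marks quantities computed under $\Pb_\epsilon$. For integrable $f$,
$$ \E_\epsilon(f\mid\bH_t)-\E(f\mid\bH_t)=\frac{\epsilon\operatorname{cov}(f,b\mid\bH_t)}{1+\epsilon\,\E(b\mid\bH_t)} . $$
Taking $f=A_t$ shows that $\pi_t$, and hence $W_t$ and $L_t$, change by $O(\epsilon)$ uniformly. The same display and backward induction in $R_{t,\epsilon}=\E_\epsilon(W_{t,\epsilon}R_{t+1,\epsilon}\mid\bH_t)$ give $\|R_{t,\epsilon}-R_t\|=O(\epsilon)$.

Apply Theorem~\ref{thm:bias} with $\Pb_\epsilon$ as the true law and the functions $(\pi_t,R_t)$ of $\Pb$ as the fits. This gives $\Pb_\epsilon\varphi-\psi_\epsilon=O(\epsilon^2)$, that is,
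$$ \psi_\epsilon=\psi+\epsilon\,\Pb\{(\varphi-\psi)b\}+O(\epsilon^2). $$
So $\varphi-\psi$ represents the pathwise derivative. The scores $b$ are dense in the mean-zero subspace of $L_2(\Pb)$, which contains $\varphi-\psi$. It is therefore the efficient influence function. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Let $\cD=[2,3]$. Let $X_1$ be uniform on $(0,1)$ and let $A_1,A_2$ be fair coin flips, all independent. Take $X_2$ constant and $Y=A_2$. Then $m_2(\bh,a)=a$, and
$$ R_2=m_1=R_1=\psi=\frac{\delta}{1+\delta}, \qquad \varphi=\psi+L_2(A_2-\psi). $$
Thus $\sigma$ is continuous and positive. Also, $\varphi$ is a uniformly bounded function of the four-valued pair $(A_1,A_2)$. Uniformly in $\delta$, its sample mean is therefore $\psi+O_\Pb(n^{-1/2})$ and its sample standard deviation is $\sigma+o_\Pb(1)$.

Let $r_j(x)\in\{-1,1\}$ encode the $j$th binary digit of $x$, and choose points $2=\delta_1<\dots<\delta_{4^n}=3$. Set $g_{\delta_j}=r_j$ and interpolate linearly in $\delta$, so that $|g_\delta|\le1$. In every fold use
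$$ \hat\pi_1=\hat\pi_2=\tfrac12, \qquad \hat m_2=m_2, \qquad \hat m_{1,\delta}(x,a)=\psi(\delta)+n^{-1/3}g_\delta(x). $$
The responses $\hat R_2=\delta/(1+\delta)$ determine $\delta$, so $\hat m_{1,\delta}$ is a possible output of a regression method in Kennedy's algorithm. By \eqref{eq:phi},
$$ \hat\varphi-\varphi=(1-W_1)\,n^{-1/3}g_\delta(X_1)=n^{-1/3}\,\frac{\delta-1}{\delta+1}\,(1-2A_1)\,g_\delta(X_1). $$
Conditions 1 and 2 hold with $C=2$. Condition 3 holds because $|\hat\varphi-\varphi|\le n^{-1/3}$. Condition 4 holds because the propensity scores are exact.

Given the treatments, the events $\{r_j(X_{1i})=1-2A_{1i}\text{ for all }i\le n\}$ are independent over $j$, each with probability $2^{-n}$. With probability at least $1-\exp(-2^n)$, one of them occurs for some $j\le4^n$. At that $\delta_j$, the sample mean of $\hat\varphi-\varphi$ is at least $n^{-1/3}/3$. Hence, with probability tending to one,
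$$ \sup_\delta\sqrt n\,\{\hat\psi(\delta)-\psi(\delta)\}\ge n^{1/6}/3-O_\Pb(1). $$
Since $\hat\sigma$ converges uniformly to the bounded positive function $\sigma$, the standardized supremum diverges as well. \qed

\end{document}
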